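# What bounded dependence and known signs are worth: honest efficiency bounds for large approximate factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components (PC) ignore the covariance of the idiosyncratic errors, and feasible generalized least squares (GLS) is usually justified by assuming that this covariance is sparse. This article determines what can be gained when the only outside information is a bound $M$ on the absolute error covariances, possibly with some of their signs. We consider strong factors, serially independent sub-Gaussian errors, $\log N=o(T)$ and $T=O(N^2)$. The error reported with an estimate must be honest, that is, valid for every covariance compatible with the information.

At Gaussian models, no honest report is asymptotically smaller than the GLS variance at a least favourable covariance in an explicit identified set. A constrained PC estimator, computed by semidefinite programming, is honest without sparsity. It attains the bound, constant included, when dependence is localized, a condition that covers the usual sparse models.

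At localized Gaussian models there are two sharp thresholds. First, PC can be improved without being made worse elsewhere exactly when $M$ stays below an explicit critical value. Second, $O(N^2/T)$ sign restrictions leave the bound unchanged wherever they are placed. If $T=O(N)$, any larger order of randomly placed restrictions from a balanced sign pattern restores honest GLS efficiency.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild [1983] allows the idiosyncratic errors to be correlated, provided the total amount of correlation is bounded. Under such a bound the PC estimator of the factors is consistent and asymptotically normal (Bai and Ng [2002]; Bai [2003]). Its variance generally exceeds that of infeasible GLS, and the difference matters in practice (Boivin and Ng [2006]).

Ouysse [2017] suggested that the dependence bound is itself information that an estimator should use. Her constrained PC estimator takes the bound $M$ and the matrix $\mathcal S$ of signs of the error covariances as given, and extracts components from $X(I+\mu\mathcal S)X'$. The aim is to improve on PC without assuming sparsity. The efficiency comparison in that paper treats $\mathcal S$ as positive definite, which a matrix with zero diagonal cannot be. The question it raises therefore remains: how much efficiency can a dependence bound and sign information deliver?

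This article answers that question under Assumptions A1–A4 and the rate conditions (2.2). The lower bounds hold at Gaussian models. Attainment uses the localization condition A5.

1. **An exact bound.** The smallest loss that can be honestly reported is the largest GLS variance over an identified set of covariances. A companion formula gives the largest improvement on PC that can be honestly reported. A constrained estimator is honest without sparsity and attains these values under A5 (Theorems 1 and 2).
2. **A critical value of $M$.** Below a value $M^*$, and under A5, our estimator is strictly better than PC while being nowhere worse. At or above $M^*$, every estimator that is nowhere worse than PC is equivalent to PC. If no numerical bound is known, PC cannot be safely improved, even at a diagonal heteroscedastic covariance (Corollary 1).
3. **A threshold for signs.** Under A5, $O(N^2/T)$ known signs do not change the bound. When $T=O(N)$, any larger order of randomly placed signs from a balanced pattern lowers it to the GLS variance, however conservative $M$ is (Theorem 3).

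Work on efficient factor estimation takes the covariance to be known or structured. Breitung and Tenhofen [2011] and Choi [2012] study GLS-type estimators. Barigozzi, Fresoli and Ruiz [2026] compare mean squared errors at known parameter values. The closest results are those of Bai and Liao [2013, 2016], who use the thresholding estimator of Fan, Liao and Mincheva [2013] to obtain efficient feasible estimators under sparsity. Corollary 1 shows that such gains must be paid for by losses relative to PC at other weakly dependent models.

Standard errors for PC under cross-sectional dependence are proposed by Bai and Ng [2006], Gonçalves and Perron [2020], Kim [2022] and Fresoli, Poncela and Ruiz [2024]. Each uses more than the dependence bound. Zhu [2019] gives minimax rates and limits to adaptation when the factor strength is unknown. We are not aware of an earlier exact efficiency bound under the dependence bound alone, or of a result on how many signs are needed.

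Several ingredients come from elsewhere. The directions in which a low-rank matrix can be confused with a residual are familiar from Chandrasekaran et al. [2011] and Agarwal, Negahban and Wainwright [2012]. Farnè [2026] studies the number of factors under declared restrictions on the residual covariance. Least favourable covariances are classical in robust filtering (Verdú and Poor [1984]). Honesty and its connection with convex duality go back to Li [1989] and Donoho [1994]; see also Armstrong and Kolesár [2018]. We use sample splitting as in Robins and van der Vaart [2006], and preassigned projections as in Fan and Liao [2022]. The main new step is that the dual of the identification problem yields a linear functional of the residual covariance that can be estimated without sparsity, even when $N$ far exceeds $T$.

Section 2 sets out the model and defines the bound. Section 3 introduces the estimator, and Section 4 establishes its efficiency. Section 5 treats known signs, Section 6 solves an example, and Section 7 concludes. Proofs are in the appendices.

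### Notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. Further, $\langle A,B\rangle=\operatorname{tr}A'B$, $A\circ B$ is the entrywise product, and $\Pi_A$ is the orthogonal projection on the columns of $A$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. The positive constants $c$ and $C$ do not depend on $(N,T)$ and may change from line to line. "W.p.a.1" means with probability approaching one.

## 2 Preliminaries

The $T\times N$ data matrix satisfies
$$X=F\Lambda'+E,$$
where $F$ has rows $F_t'$, $\Lambda$ has rows $\lambda_i'$ and $E$ has rows $e_t'$. The number of factors $r$ is fixed and known. Put $L=\Lambda/\sqrt N$ and $\Omega=[\tau_{ij}]=\mathbb E e_te_t'$. We work with sequences of models in which $\Lambda$ and $\Omega$ may change with $(N,T)$. A statement that holds along every such sequence is therefore a uniform one.

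Dependence is measured by
$$g(\Omega)=\frac1N\sum_{i\ne j}\left[a^+_{ij}\max(\tau_{ij},0)+a^-_{ij}\max(-\tau_{ij},0)\right],\tag{2.1}$$
with known symmetric weights $a^\pm_{ij}\ge1$. Unit weights give the usual measure $g_0(\Omega)=N^{-1}\sum_{i\ne j}|\tau_{ij}|$, which is the main case. Other weights express a belief that one sign is unlikely.

Let $a_{ij}=\max(a^+_{ij},a^-_{ij})$ and $\alpha=N^{-1}(\sum_{i\neq j}a_{ij}^2)^{1/2}$. The function $g$ is convex, satisfies $g\ge g_0$, and is $\alpha$-Lipschitz in the Frobenius norm. Throughout, $N,T\to\infty$ with
$$\log N=o(T),\qquad T=O(N^2),\qquad \alpha^2=o(\min\{N,T\}).\tag{2.2}$$
The last condition is automatic for $g_0$.

**Assumption A1 (Factors).** *$F$ is independent of $E$. Over any block of $m\to\infty$ consecutive periods, $m^{-1}\sum_tF_tF_t'=I_r+O_p(m^{-1/2})$.*

**Assumption A2 (Loadings).** *$\Lambda$ is nonrandom, $\max_i\|\lambda_i\|\le C$ and $L'L\succeq cI_r$.*

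**Assumption A3 (Error term).** *$e_t=\Gamma z_t$ for a nonrandom $N\times N$ matrix $\Gamma$. The $z_{it}$ are independent, with mean zero, variance one and $\mathbb E\exp(cz_{it}^2)\le2$. The eigenvalues of $\Omega=\Gamma\Gamma'$ lie in $[c,C]$.*

**Assumption A4 (Bounded dependence).** *$g(\Omega)\le M$ for a known constant $M$.*

The constants in A1–A3 are unknown. A sequence satisfying A1–A4 is called *admissible*. It is called *Gaussian* if, in addition, all entries of $F$ and all $z_{it}$ are independent standard normal.

Factors are identified only up to rotation, so the loss of a $T\times r$ estimator is
$$\ell(\hat F)=\frac NT\min_H\|F-\hat FH\|_F^2=\frac NT\|(I-\Pi_{\hat F})F\|_F^2 .$$
Up to scale, this is one minus the trace $R^2$ commonly used to compare factor estimators. Let $\hat F^{PC}$ be the ordinary PC estimator.

**Definition.** Let $\beta\in\{0,1\}$. An estimator $\hat F$ and a statistic $\hat v$ form a *$\beta$-honest pair* if, along every admissible sequence,
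$$\ell(\hat F)-\beta\,\ell(\hat F^{PC})\le\hat v+o_p(1).\tag{2.3}$$

For $\beta=0$, $\hat v$ plays the role of a squared standard error. For $\beta=1$, $-\hat v$ is a guaranteed improvement on PC. We say that $\hat F$ is *never worse than PC* if $(\hat F,0)$ is 1-honest.

To describe the bound, let $W_0=L(L'L)^{-1}$. For $\Theta\succeq0$ define
$$V(\Theta)=\inf_{W'L=I_r}\operatorname{tr}W'\Theta W,\qquad h_\beta(\Theta)=V(\Theta)-\beta\operatorname{tr}W_0'\Theta W_0 .$$
Both functions are concave and upper semicontinuous. The GLS variance is $V(\Omega)=\operatorname{tr}(L'\Omega^{-1}L)^{-1}$, and the PC variance is $\operatorname{tr}W_0'\Omega W_0$.

Let $P=I-\Pi_L$ and
$$\mathcal T=\{\Delta=\Delta':P\Delta P=0\}=\{\Lambda B'+B\Lambda':B\in\mathbb R^{N\times r}\}.$$
A perturbation $\Delta=\Lambda B'+B\Lambda'$ of the error covariance can be absorbed by the loadings:
$$(\Lambda-B)(\Lambda-B)'+(\Omega+\Delta)=\Lambda\Lambda'+\Omega+BB'.\tag{2.4}$$
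If $\|\Delta\|_F=O(1)$, we can take $\|B\|_F=O(N^{-1/2})$, so that $BB'$ is negligible. Yet $\Delta$ changes the GLS weights and the GLS variance at first order. This leads to the *identified set* and the *efficiency bound*
$$\mathcal I(M)=\{\Theta\succeq0:\ \Theta-\Omega\in\mathcal T,\ g(\Theta)\le M\},\qquad \mathcal V_\beta(M)=\max_{\Theta\in\mathcal I(M)}h_\beta(\Theta).\tag{2.5}$$
By Lemma 3, the set is compact for large $N$. A maximizer is called a *least favourable covariance*.

## 3 The LF-PC Estimator

The least favourable PC (LF-PC) estimator solves a dual of (2.5) on a short training sample and evaluates the solution on the remaining periods. Choose integers $n$ and $J\to\infty$ such that
$$\log N+\alpha^2=o(n),\qquad Jn/T\to0,\qquad J^4\alpha\rho\to0,\qquad\text{where }\rho=n^{-1/2}+N^{-1/2}.\tag{3.1}$$
This is possible under (2.2). Put $\varepsilon=\sqrt{\log N/n}+N^{-1/2}$. Subscripts 1 and 2 on $X$, $F$, $E$ and factor estimates denote the first $n$ and the last $T-n$ rows.

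**(i) Pilot estimates.** Let $\tilde F$ be $\sqrt n$ times the leading $r$ eigenvectors of $X_1X_1'$. Set
$$\hat L=\frac{X_1'\tilde F}{n\sqrt N},\qquad \hat W_0=\hat L(\hat L'\hat L)^{-1},\qquad \hat R=\frac{X_1'(I-\Pi_{\tilde F})X_1}{n}.$$
Let $\tilde\Omega_k$ be $\hat R$ with every off-diagonal entry of absolute value at most $k\varepsilon$ set to zero.

**(ii) Constrained weights.** For $k=1,\dots,J$, let $\mathcal D_k$ be the compact convex set of $(W,Y,\mu,Z)$ such that
$$W'\hat L=I_r,\qquad Y\succeq WW',\qquad \operatorname{tr}Y\le k,\qquad 0\le\mu\le k,$$
$$Z=Z',\qquad Z_{ii}=0,\qquad -\mu a^-_{ij}\le Z_{ij}\le\mu a^+_{ij}.$$
Write $A=Y-\beta\hat W_0\hat W_0'-Z/N$ and solve the semidefinite program
$$\underset{\mathcal D_k}{\text{minimize}}\ \ \langle A,\tilde\Omega_k\rangle+\mu M\qquad\text{subject to}\qquad A\hat L=0.\tag{3.2}$$
Each feasible $k$ supplies one *candidate* solution. When $\beta=1$, add the candidate with $W=\hat W_0$, $Y=\hat W_0\hat W_0'$, $\mu=0$ and $Z=0$.

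**(iii) Validation.** Let $f=X_2\hat L$ and $R=X_2'(I-\Pi_f)X_2/(T-n-r)$. Define
$$\hat v=\min_{\text{candidates}}\ \{\langle A,R\rangle+\mu M\},$$
and let $W$ belong to a minimizing candidate. If there is no candidate, report PC and $\hat v=\infty$.

**(iv) Factors.** Set $\hat F_2=X_2W/\sqrt N$. Regress $\hat F_2$ on $\hat F_2^{PC}$, and apply the coefficients to $\hat F_1^{PC}$ to obtain $\hat F_1$.

The construction rests on one inequality. Since $Y\succeq WW'$ and $\langle Z,\Omega\rangle/N\le\mu g(\Omega)$, every candidate satisfies
$$\operatorname{tr}W'\Omega W-\beta\operatorname{tr}\hat W_0'\Omega\hat W_0\le\langle A,\Omega\rangle+\mu M.\tag{3.3}$$
The left side is not identified. The right side can be estimated, because $A\hat L=0$ and $\|A\|_F$ is small relative to $\sqrt T$. Thresholding only proposes candidates, so its failure cannot invalidate the reported error.

**Theorem 1.** *Under (2.2) and (3.1), the LF-PC pair $(\hat F,\hat v)$ is $\beta$-honest. For $\beta=1$ we have $\hat v\le0$, so $\hat F$ is never worse than PC.*

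See Appendix B.1.

If $Y=WW'$ at the solution, the constraint in (3.2) reads $W=\beta\hat W_0+Z\hat L/N$. For $\beta=1$, $g=g_0$ and $\hat L'\hat L=I_r$, this is $W=(I+Z/N)\hat L$, where $Z$ has zero diagonal and entries in $[-\mu,\mu]$. The weighting matrix thus has the form proposed by Ouysse [2017], with the true signs replaced by multipliers of the dependence constraint.

## 4 Efficiency of the LF-PC estimator

Attainment of the bound uses one further condition. Honesty does not.

**Assumption A5 (Localized dependence).** *$\max_i\sum_j|\tau_{ij}|\le C$, and*
$$\max_i\sum_j\min(|\tau_{ij}|,\varepsilon)\to0,\qquad \frac1N\sum_{i\ne j}a_{ij}\min(|\tau_{ij}|,\varepsilon)\to0 .$$

For bounded weights, the second limit follows from the first. The first holds if $\varepsilon^{1-q}\max_i\sum_j|\tau_{ij}|^q\to0$ for some $q\in[0,1)$. This is the sparsity condition of Fan, Liao and Mincheva [2013] with $n$ in place of $T$, and $n/T$ may vanish arbitrarily slowly.

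**Theorem 2.** *Assume (2.2), and let $\beta\in\{0,1\}$.*

*(i) Take any Gaussian admissible sequence and any $\delta>0$. There is another Gaussian admissible sequence, with a mutually contiguous law of $X$, along which every estimator satisfies*
$$\ell(\hat F)-\beta\ell(\hat F^{PC})\ge\mathcal V_\beta(M)-\delta-o_p(1).$$
*Along the original sequence, every $\beta$-honest pair satisfies $\hat v\ge\mathcal V_\beta(M)-o_p(1)$.*

*(ii) Along every admissible sequence satisfying A5, Gaussian or not, the LF-PC pair tuned as in (3.1) satisfies $\hat v\le\mathcal V_\beta(M)+o_p(1)$.*

See Appendix B.2.

The theorem is also a local minimax result. Since $\hat v$ is a statistic, the inequality in (ii) persists under every contiguous law. By Theorem 1, the loss of LF-PC with $\beta=0$ is then at most $\mathcal V_0(M)+o_p(1)$ along all admissible sequences contiguous to a given localized Gaussian one. By (i), no estimator has a smaller worst case over these sequences.

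Assumption A5 cannot simply be dropped, for this procedure or any other.

**Proposition 1.** *Let $r=1$, $g=g_0$, $M>0$, $N$ even and $T=o(N)$. For every 0-honest pair there is a Gaussian admissible sequence along which $\mathcal V_0(M)\le1+o(1)$ but $\hat v\ge1+M-o_p(1)$.*

See Appendix B.3.

### 4.1 The role of $M$

Let $g=g_0$. PC coincides with GLS at a covariance $\Theta$ when $P\Theta L=0$. The least dependence needed to explain the data by such a covariance is
$$M^*=\min\{g_0(\Theta):\ \Theta\succeq0,\ \Theta-\Omega\in\mathcal T,\ P\Theta L=0\}.$$
Taking $\Theta=P\Omega P$ shows that $M^*\le g_0(\Omega)+C$.

**Corollary 1.** *Let $g=g_0$, and consider an admissible sequence.*

*(i) $\mathcal V_0(M)\ge V(\Omega)+c\,(M-g_0(\Omega))$. Under A5, $\mathcal V_0(M)-V(\Omega)\to0$ if and only if $M-g_0(\Omega)\to0$.*

*(ii) Suppose the sequence is Gaussian and $M\ge M^*$. Under A5, $M\ge M^*-o(1)$ suffices. Then every estimator that is never worse than PC satisfies $\ell(\hat F)=\ell(\hat F^{PC})+o_p(1)$.*

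*(iii) Suppose A5 holds and $M\le M^*$. Then LF-PC with $\beta=1$ satisfies*
$$\ell(\hat F)\le\ell(\hat F^{PC})-c\,(M^*-M)^2+o_p(1).$$

See Appendix B.4.

The literature usually assumes only that *some* finite $M$ exists, so that a procedure has to work for every $M$. Consider any Gaussian sequence with $g_0(\Omega)$ bounded. By (ii), an estimator that is never worse than PC for every $M$ is equivalent to PC along this sequence. By (i) and Theorem 2, a report that is 0-honest for every $M$ diverges in probability. The qualitative assumption of weak dependence therefore supports neither a safe efficiency gain nor uniformly valid standard errors of order $N^{-1/2}$.

## 5 Known signs

Keep the bound $g_0(\Omega)\le M$. Suppose that for a set $\mathcal K$ of $K$ pairs $\{i,j\}$ we also know a value $S_{ij}\in\{1,-1,0\}$. These values mean $\tau_{ij}\ge0$, $\tau_{ij}\le0$ and $\tau_{ij}=0$, respectively. A pair $(\hat F,\hat v)$ is *$\beta$-honest given the signs* if (2.3) holds along all admissible sequences that obey the restrictions.

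A symmetric sign matrix $S$ with zero diagonal is *balanced* if there are symmetric weights $w_{ij}\in[1,C]$ such that
$$\|(S\circ w)L\|=o(N).\tag{5.1}$$
This holds whenever $\|S\|=o(N)$, and in particular whenever $S$ has $o(N^2)$ nonzero entries. It also holds when all $S_{ij}=1$ and some long-only portfolio $x$, with entries in $[1,C]$, has $\Lambda'x=0$. In that case take $w_{ij}=x_ix_j$.

To use the signs, fix a sequence $p\in(0,1]$ and keep at most $pN^2$ of the restrictions. For $\kappa=1,\dots,J$, run step (ii) with weight $1+\kappa/p$ on every excluded sign and weight 1 otherwise. Pool all candidates in step (iii). Choose $n$ and $J$ as in (3.1), with $p^{-1/2}$ in place of $\alpha$. We call the result *signed LF-PC*.

**Theorem 3.** *Assume (2.2). Let $\mathcal V_\beta(M)$ and A5 refer to $g_0$.*

*(i) Let $K=O(N^2/T)$, with the restrictions placed arbitrarily. Along every Gaussian admissible sequence that obeys them and satisfies A5, every pair that is $\beta$-honest given the signs has*
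$$\hat v\ge\mathcal V_\beta(M)-o_p(1).$$

*(ii) Let $T=O(N)$ and $pT\to\infty$. Signed LF-PC is $\beta$-honest given the signs, for every sequence of restrictions. Suppose further that an admissible sequence satisfies A5 and obeys a balanced sign matrix $S$. Suppose each pair enters $\mathcal K$ with probability $p$, independently of the other pairs and of $(F,E)$. Then*
$$\hat v\le h_\beta(\Omega)+o_p(1),$$
*and in particular $\ell(\hat F)\le V(\Omega)+o_p(1)$.*

See Appendix B.5.

Consider a localized Gaussian sequence with $T=O(N)$, balanced signs revealed at random, and $M-g_0(\Omega)$ bounded away from zero. Theorem 3, applied conditionally on $\mathcal K$, and Corollary 1(i) give a sharp threshold: *the GLS variance can be honestly reported if and only if $T\,\mathbb EK/N^2\to\infty$.* When $N$ and $T$ are comparable, any diverging number of signs per series is enough.

Some condition such as balance is needed. If $r=1$, all loadings are positive and all $S_{ij}=1$, then $\Omega+tLL'$ obeys every restriction for $t>0$. By Lemma 6, even the full sign matrix then leaves a gap to GLS whenever $M-g_0(\Omega)$ is bounded away from zero.

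## 6 Analytical Example

Let $r=1$, $\lambda_i=1$ and $g=g_0$. Let $\Omega$ be diagonal, with variance $\sigma^2-d$ on one half of the series and $\sigma^2+d$ on the other, where $0<d<\sigma^2$. The PC variance is $\sigma^2$ and the GLS variance is $\sigma^2-d^2/\sigma^2$.

Averaging over permutations within each half preserves $\mathcal I(M)$ and does not lower $h_\beta$. It therefore suffices to consider $N\Delta_{ij}$ equal to $s+2b$ within the first half, $s-2b$ within the second half, and $s$ across halves. For such $\Delta$, the PC variance is $\sigma^2+s$, and
$$g_0(\Omega+\Delta)\to\frac{|s|}2+\max\left(\frac{|s|}2,|b|\right),\qquad V(\Omega+\Delta)=\sigma^2+s-\frac{(d-b)^2}{\sigma^2}.$$
For $\beta=0$ the maximum is at $s=M$, $b=\min(d,M/2)$. For $\beta=1$ it is at $s=0$, $b=\min(d,M)$. Hence
$$\mathcal V_0(M)\to\sigma^2+M-\frac{(d-M/2)_+^2}{\sigma^2},\qquad \mathcal V_1(M)\to-\frac{(d-M)_+^2}{\sigma^2},\qquad M^*\to d .$$
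The gain that can be guaranteed is the GLS gain with the heteroscedasticity $d$ soft-thresholded at $M$. Inverse-variance weights are worse than equal weights at the indistinguishable models with $b>d/2$. Such models are admissible as soon as $M>d/2$.

## 7 Conclusion

Under bounded cross-sectional dependence, the obstacle to efficient factor estimation is that part of the error covariance can be absorbed by the loadings. A numerical bound restricts this part, and its value at localized Gaussian models is given exactly by (2.5). Randomly placed balanced signs remove the obstacle once their number exceeds the order $N^2/T$, when $T=O(N)$.

The results are asymptotic, and we report no finite-sample evidence. They assume strong factors and serially independent errors. When A5 fails, honesty and the lower bound still hold, but we do not determine the best attainable report.

## Appendix A: Auxiliary results

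Let $U$ be an orthonormal basis of the columns of $L$. By A2, its entries are $O(N^{-1/2})$. Every $\Delta\in\mathcal T$ can be written as
$$\Delta=UB'+BU',\qquad B=(I-\tfrac12\Pi_L)\Delta U,\qquad\|B\|_F\le\|\Delta\|_F .\tag{A.1}$$

We use two standard inequalities.

- *Hanson–Wright* (Rudelson and Vershynin [2013]). If $y$ has independent, centred, uniformly sub-Gaussian entries, then $\Pr(|y'Ay-\mathbb Ey'Ay|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\,x/\|A\|)\}$.
- *Davis and Kahan* [1970]. Let a positive semidefinite matrix of rank $r$ have smallest nonzero eigenvalue $\gamma$. A symmetric perturbation $D$ with $\|D\|\le\gamma/4$ moves the projection on its leading $r$ eigenvectors by at most $C\|D\|/\gamma$.

**Lemma 1.** *Let $E$ consist of $m$ periods, let $A$ be symmetric and nonrandom, and put $D=EAE'-\langle A,\Omega\rangle I_m$. For every unit vector $x$,*
$$\mathbb E(x'Dx)^2\le C\|A\|_F^2,\qquad \mathbb E(\operatorname{tr}D)^2\le Cm\|A\|_F^2,\qquad \mathbb E\|D\|_F^2\le Cm^2\|A\|_F^2 .$$
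*Moreover, $\|D\|=O_p(\sqrt m\|A\|_F+m\|A\|)$.*

*Proof.* We have $E'x=\Gamma y$, where $y$ has independent, standardized, uniformly sub-Gaussian entries. So Hanson–Wright applies to $x'Dx$. Integrating the tail gives the first bound. A union bound over a $1/4$-net of at most $9^m$ unit vectors gives the last.

The diagonal entries of $D$ are independent and centred, which gives the second bound. Each off-diagonal entry has second moment $\operatorname{tr}(A\Omega A\Omega)\le C\|A\|_F^2$, which gives the third. ∎

**Lemma 2.** *(a) W.p.a.1, $\hat F^{PC}$ has the same column space as a matrix $F^\dagger$ satisfying*
$$\|F^\dagger-F-EW_0/\sqrt N\|_F=o_p(\sqrt{T/N}).$$
*Also, $\ell(\hat F^{PC})=\operatorname{tr}W_0'\Omega W_0+o_p(1)$.*

*(b) There is an orthogonal matrix $O$ with $\|\hat L-LO\|=O_p(\rho)$. W.p.a.1, $\sqrt N\hat L$ satisfies the bounds in A2. Finally, $\|\hat R-\Omega\|_{\max}=O_p(\varepsilon)$.*

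*Proof.* Consider a sample of $m\in\{n,T\}$ periods, and let $\hat\Pi$ be its PC projection. Put $F^\circ=XW_0/\sqrt N=F+EW_0/\sqrt N$. Since $XP=EP$,
$$XX'-\langle P,\Omega\rangle I=XUU'X'+D,$$
where $\|D\|=O_p(\sqrt{mN}+m)$ by Lemma 1. The matrix $XUU'X'$ has the same column space as $F^\circ$, and its $r$ nonzero eigenvalues exceed $cmN$ w.p.a.1. Davis–Kahan and $\|EW_0\|_F=O_p(\sqrt m)$ give
$$\|\hat\Pi-\Pi_{F^\circ}\|=o_p(N^{-1/2}),\qquad\|\Pi_{F^\circ}-\Pi_F\|=O_p(N^{-1/2}).\tag{A.2}$$

(a) Take $m=T$ and $F^\dagger=\hat\Pi F^\circ$. The first claim follows from (A.2). Also,
$$(I-\hat\Pi)F=-(I-\Pi_{F^\circ})EW_0/\sqrt N+o_p(\sqrt{T/N}).$$
By independence, $\|\Pi_FEW_0\|_F=O_p(1)$, so $\|\Pi_{F^\circ}EW_0\|_F=o_p(\sqrt T)$. Hence $\ell(\hat F^{PC})=\|EW_0\|_F^2/T+o_p(1)$. Lemma 1 with $A=W_0W_0'$ completes the proof.

(b) Take $m=n$ and drop the subscript 1. With $H=F'\tilde F/n$, we have $\hat L=LH+E'\tilde F/(n\sqrt N)$. Lemma 1 with $A=I$ gives $\|E\|^2=O_p(N+n)$, so the last term is $O_p(\rho)$. By A1 and (A.2), $HH'=F'\hat\Pi F/n=I+O_p(\rho)$. Thus $H$ is within $O_p(\rho)$ of an orthogonal matrix.

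Write $X_{\cdot i}$ and $E_{\cdot i}$ for the $i$th columns. Bernstein's inequality and a union bound give
$$\|E'E/n-\Omega\|_{\max}=O_p(\sqrt{\log N/n}).$$
The $i$th row of $\sqrt N\hat L$ has norm at most $\|X_{\cdot i}\|/\sqrt n$, which is therefore bounded uniformly in $i$ w.p.a.1.

Conditioning on $F$ gives $\max_i\|\Pi_FE_{\cdot i}\|=O_p(\sqrt{\log N})$. Now
$$(I-\hat\Pi)X_{\cdot i}-E_{\cdot i}=(I-\hat\Pi)F\lambda_i-\Pi_FE_{\cdot i}+(\Pi_F-\hat\Pi)E_{\cdot i}.$$
By (A.2), this has norm $O_p(\sqrt n\,\varepsilon)$ uniformly in $i$. Cauchy–Schwarz yields $\|\hat R-E'E/n\|_{\max}=O_p(\varepsilon)$. ∎

**Lemma 3.** *Let $\Delta\in\mathcal T$ and $x,y\ge0$. Suppose $\Omega+\Delta\succeq-xI$ and $g_0(\Omega+\Delta)\le M+y$. Then, for large $N$, $\|\Delta\|_F\le C(1+x+y)$. W.p.a.1, the same holds for the space $\hat{\mathcal T}$ defined by $\hat L$.*

*Proof.* Put $G=\Omega+\Delta+xI\succeq0$. Then $\|PGP\|\le C+x$. The entries of $\Pi_L$ are $O(1/N)$, so
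$$\operatorname{tr}\Pi_LG\le\frac CN\operatorname{tr}G+C(M+y)\le\frac CN\operatorname{tr}\Pi_LG+C(1+x+y).$$
Hence $\operatorname{tr}\Pi_LG\le C(1+x+y)$. Since $G\succeq0$, we have $\|G\|\le\|\Pi_LG\Pi_L\|+\|PGP\|\le C(1+x+y)$. The claim follows because $\Delta$ has rank at most $2r$. The argument uses only the bounds in A2, so it applies to $\hat L$ by Lemma 2(b). ∎

Call a bounded sequence of $N\times r$ matrices *flat* if, for every $\delta>0$, it is eventually within Frobenius distance $\delta$ of matrices with entries at most $C_\delta/\sqrt N$ in absolute value.

**Lemma 4.** *(a) Let $B$ be flat, and let $G$ be symmetric with bounded absolute row sums. Then $GB$ is flat. If also $G\succeq cI$, then $G^{-1}B$ is flat.*

*(b) If $B$ is flat, and $B^s$ is bounded and has $o(N)$ nonzero rows, then $B'B^s\to0$.*

*(c) Along a subsequence, any bounded $B$ splits as $B^f+B^s$, where $B^f$ is flat and $B^s$ is bounded with $o(N)$ nonzero rows.*

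*Proof.* (a) Multiplication by $G$ is bounded both in $\|\cdot\|_F$ and in $\|\cdot\|_{\max}$. For the inverse, approximate $1/x$ by a polynomial, uniformly on an interval containing all the spectra.

(b) This follows from the definition and Cauchy–Schwarz.

(c) This is the classical subsequence splitting argument. Let $\phi_N(x)$ be the total squared norm of the rows of $B$ whose norm exceeds $x/\sqrt N$. Pass to a subsequence on which $\phi_N(x)\to\phi(x)$ for every integer $x$. Choose $x_N\to\infty$ so slowly that $\phi_N(x_N)\to\inf\phi$, and let $B^s$ consist of the rows above $x_N/\sqrt N$. There are $O(N/x_N^2)$ such rows. The rows of $B-B^s$ above $x/\sqrt N$ have limiting squared norm $\phi(x)-\inf\phi$, which vanishes as $x\to\infty$. ∎

**Lemma 5.** *Assume A5. Parts (a) and (b) hold uniformly over $\Delta\in\mathcal T$ with $\|\Delta\|_F\le C$.*

*(a) $g(\Omega+\Delta)\ge g(\Omega)+g(\Delta)-o(1)$.*

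*(b) For every $\delta>0$ there is an $\eta>0$, not depending on the weights, such that $\Omega+\Delta\succeq0$ and $g_0(\Delta)\le\eta$ imply $h_\beta(\Omega+\Delta)\le h_\beta(\Omega)+\delta+o(1)$.*

*(c) For $\eta>0$,*
$$0\le\mathcal V_\beta(M+\eta)-\mathcal V_\beta(M)\le\mathcal V_\beta(g(\Omega)+\eta)-h_\beta(\Omega).$$
*The limit superior of the right side tends to zero as $\eta\downarrow0$.*

*Proof.* (a) By (A.1), $|\Delta_{ij}|\le CN^{-1/2}\le C\varepsilon$. Each summand of (2.1) is additive over arguments of the same sign. For opposite signs it falls short of additivity by $(a_{ij}^++a_{ij}^-)\min(|\tau_{ij}|,|\Delta_{ij}|)$. Summing and using A5 gives (a).

(b) The GLS weights $W_g=\Omega^{-1}L(L'\Omega^{-1}L)^{-1}$ are flat by Lemma 4(a), and so is $W_0$. By the definition of $V$,
$$h_\beta(\Omega+\Delta)-h_\beta(\Omega)\le\operatorname{tr}W_g'\Delta W_g-\beta\operatorname{tr}W_0'\Delta W_0 .$$
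For flat $W$ and any $\delta'>0$,
$$|\operatorname{tr}W'\Delta W|\le C\delta'+rC_{\delta'}^2\{g_0(\Delta)+N^{-1/2}\|\Delta\|_F\}.$$
Choose $\delta'$ first and then $\eta$.

(c) The function $\mathcal V_\beta$ is concave and nondecreasing on $[g(\Omega),\infty)$, and is at least $h_\beta(\Omega)$ there. This gives the inequalities. If $\Omega+\Delta\in\mathcal I(g(\Omega)+\eta)$, then $\Delta$ is bounded by Lemma 3, and $g_0(\Delta)\le\eta+o(1)$ by (a). Now apply (b). ∎

**Lemma 6.** *Take a Gaussian admissible sequence. Let $\Theta=\Omega+\Delta+\Xi$ be symmetric, with*
$$\Delta\in\mathcal T,\qquad\|\Delta\|_F=O(1),\qquad\|\Xi\|_F=O(T^{-1/2}),\qquad\Theta\succeq cI,\qquad g(\Theta)\le M.$$
*There is a Gaussian admissible sequence with error covariance $\Theta$ whose law of $X$ is mutually contiguous with the original one. Along it, every estimator satisfies*
$$\ell(\hat F)-\beta\ell(\hat F^{PC})\ge h_\beta(\Theta)+\tfrac12d(\hat F)^2-o_p(1),\tag{A.3}$$
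*where $d(\hat F)^2=(N/T)\|(I-\Pi_{\hat F})\bar F\|_F^2$ and $\bar F=\mathbb E(F\mid X)$. Hence a pair that satisfies (2.3) along the new sequence has $\hat v\ge h_\beta(\Theta)-o_p(1)$ along both.*

*Proof.* Write $\Delta=\Lambda B'+B\Lambda'$ with $\|B\|_F=O(N^{-1/2})$, and take the loadings $\Lambda_*=\Lambda-B$. They satisfy A2. They change $L$ by $O(1/N)$, and so change $h_\beta(\Theta)$ by $o(1)$.

By (2.4) and $T=O(N^2)$, the two covariance matrices of a row of $X$ differ by $O(T^{-1/2})$ in Frobenius norm. Both have eigenvalues bounded away from zero. Both Kullback–Leibler divergences between the two laws of $X$ are therefore $O(1)$. For any event $\mathcal E$ and laws $Q,Q'$,
$$Q(\mathcal E)\log\{1/Q'(\mathcal E)\}\le\mathrm{KL}(Q\|Q')+\log2.$$
This gives mutual contiguity.

In the new model, $F=\bar F+\xi\Psi^{1/2}$, where $\Psi=(I+\Lambda_*'\Theta^{-1}\Lambda_*)^{-1}$ and $\xi$ is a standard Gaussian matrix independent of $X$. Expand $\ell(\hat F)$ conditionally on $X$. There are three terms:

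- The term in $\bar F$ equals $d(\hat F)^2$.
- The cross term is centred, with variance at most $Cd(\hat F)^2/T$. It is therefore at least $-\tfrac12d(\hat F)^2-o_p(1)$.
- The term in $\xi$ equals $N\operatorname{tr}\Psi+o_p(1)=V(\Theta)+o_p(1)$, because $\Pi_{\hat F}$ has rank at most $r$.

Together with Lemma 2(a), this proves (A.3). The last claim follows by contiguity. ∎

## Appendix B: Proofs of main results

### B.1. Proof of Theorem 1

For later use, we allow any family of at most $J^2+1$ candidates computed from $X_1$ that satisfy (3.3), $A\hat L=0$, $W'\hat L=I$ and, w.p.a.1,
$$\|A\|_F\le CJ^2\alpha,\qquad\|W\|_F^2\le CJ.\tag{B.1}$$
The candidates of Section 3 qualify, since $\|Y\|_F\le k$ and $\|Z/N\|_F\le k\alpha$. Put $m=T-n$. Conditionally on $(X_1,F)$, the candidates are fixed and $E_2$ keeps its distribution.

*Step 1: validation is accurate.* We show that
$$\max_{\text{candidates}}|\langle A,R-\Omega\rangle|=o_p(1).\tag{B.2}$$
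The matrix $G=L'\hat L$ has a bounded inverse w.p.a.1, and $f=\sqrt NF_2G+E_2\hat L$. It follows that $\|\Pi_f-\Pi_{F_2}\|=O_p(N^{-1/2})$. It also follows that $F_2\Lambda'=(f-E_2\hat L)G^{-1}L'$, so
$$(I-\Pi_f)X_2=(I-\Pi_f)E_2Q,\qquad Q=I-\hat LG^{-1}L'.$$

Let $\tilde A=QAQ'$. Since $A\hat L=0$, Lemma 2(b) gives $\|AL\|\le O_p(\rho)\|A\|$. Thus $\tilde A-A$ has rank at most $2r$ and norm $O_p(\rho)\|A\|$. In particular,
$$|\langle\tilde A-A,\Omega\rangle|\le O_p(\rho)\|A\|_F,$$
and the $O_p$ factor is common to all candidates.

With $D=E_2\tilde AE_2'-\langle\tilde A,\Omega\rangle I$, we have the identity
$$\langle A,R\rangle-\langle\tilde A,\Omega\rangle=\frac{\operatorname{tr}D-\operatorname{tr}\Pi_{F_2}D-\operatorname{tr}(\Pi_f-\Pi_{F_2})D}{m-r}.$$
By Lemma 1, the conditional means of $|\operatorname{tr}D|$, $|\operatorname{tr}\Pi_{F_2}D|$ and $\|D\|_F$ are at most $C\|A\|_F$ times $\sqrt m$, $1$ and $m$, respectively. The last trace in the identity is at most $\sqrt{2r}\,\|\Pi_f-\Pi_{F_2}\|\,\|D\|_F$ in absolute value. Summing over candidates bounds the left side of (B.2) by $O_p(J^4\alpha\rho)=o_p(1)$.

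*Step 2: the loss.* Apply Lemma 1 with $WW'$ in place of $A$, and sum over candidates. This gives
$$\max_{\text{candidates}}\left|\,\|E_2W\|_F^2/m-\operatorname{tr}W'\Omega W\right|=O_p(J^3m^{-1/2})=o_p(1).$$
For the selected $W$,
$$\hat F_2=F_2H+E_2W/\sqrt N,\qquad H=L'W=O+O_p(\sqrt J\rho).$$

In step (iv) we may replace $\hat F^{PC}$ by the matrix $F^\dagger$ of Lemma 2(a). Since $\|\hat F_2-F_2^\dagger H\|_F=O_p(\sqrt{JT/N})$, the regression coefficient is $H+O_p(\sqrt{J/N})$. Therefore
$$\|\hat F_1-F_1H\|_F=O_p(\sqrt{nJ/N})+o_p(\sqrt{T/N})=o_p(\sqrt{T/N}).$$
Using $H^{-1}$ in the definition of the loss, and $J^{3/2}\rho\to0$, we obtain
$$\ell(\hat F)\le\|H^{-1}\|^2\{\operatorname{tr}W'\Omega W+o_p(1)\}=\operatorname{tr}W'\Omega W+o_p(1).$$

By Lemma 2, $\operatorname{tr}\hat W_0'\Omega\hat W_0=\ell(\hat F^{PC})+o_p(1)$. Combining these facts with (3.3) and (B.2) proves (2.3). For $\beta=1$ the added candidate has value zero, so $\hat v\le0$. ∎

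### B.2. Proof of Theorem 2

(i) Let $\Theta^*$ be least favourable, and put
$$\Theta_\delta=(1-\delta)\Theta^*+\delta\Omega.\tag{B.3}$$
This matrix lies in $\mathcal I(M)$, is bounded by Lemma 3, and satisfies $\Theta_\delta\succeq c\delta I$. By concavity, $h_\beta(\Theta_\delta)\ge\mathcal V_\beta(M)-C\delta$. Apply Lemma 6 with $\Xi=0$. Since $\delta$ is arbitrary, both claims follow.

(ii) Fix a small $\eta>0$. Then fix an integer $k$ that is large relative to $\eta^{-2}$. Eventually $k\le J$.

*Step 1: the program at the true covariance.* Let $u_k$ be the value of (3.2) with $\Omega$ in place of $\tilde\Omega_k$. The supremum of $\langle A,\Delta\rangle$ over $\Delta\in\hat{\mathcal T}$ is zero if $A\hat L=0$, and infinite otherwise. The set $\mathcal D_k$ is compact, convex and nonempty w.p.a.1. The criterion below is affine in each argument, so the minimax theorem (Sion [1958]) gives
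$$u_k=\sup_{\Delta\in\hat{\mathcal T}}\ \min_{\mathcal D_k}\ \{\langle A,\Omega+\Delta\rangle+\mu M\}.$$

Fix $\Delta\in\hat{\mathcal T}$ and put $\Theta=\Omega+\Delta$. Let $x$ be the negative part of the smallest eigenvalue of $\Theta$, and let $y=(g(\Theta)-M)_+$. Minimizing over $(\mu,Z)$ contributes $-ky$. If $x>0$, take $Y=WW'+(k/2)\zeta\zeta'$, where $\zeta$ is a unit eigenvector for the smallest eigenvalue. Otherwise take $Y=WW'$. The inner minimum is then at most
$$\operatorname{tr}W'\Theta W-\beta\operatorname{tr}\hat W_0'\Theta\hat W_0-k(x+y)/2\tag{B.4}$$
for every $W$ with $W'\hat L=I$ and $\|W\|_F^2\le k/2$. By Lemma 3, $\|\Delta\|_F\le C(1+x+y)$.

*Case $x+y>\eta^2$.* Take $W=\hat W_0$. Then (B.4) is at most $C-(k/2-C)\eta^2$. For large $k$ this is below $h_\beta(\Omega)\le\mathcal V_\beta(M)$.

*Case $x+y\le\eta^2$.* Now $\Delta$ is bounded. Since $\Delta\in\hat{\mathcal T}$ and $\|\Pi_{\hat L}-\Pi_L\|=O_p(\rho)$, we have $\|P\Delta P\|_F=O_p(\rho)$. Define
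$$\bar\Theta=\Omega+(1-\eta)(\Delta-P\Delta P)=\eta\Omega+(1-\eta)\Theta+O_p(\rho),$$
where the remainder is in Frobenius norm. W.p.a.1,
$$\bar\Theta\succeq c\eta I,\qquad g(\bar\Theta)\le M+\eta^2+O_p(\alpha\rho)\le M+\eta.$$
Hence $\bar\Theta\in\mathcal I(M+\eta)$.

Take $W=\bar\Theta^{-1}\hat L(\hat L'\bar\Theta^{-1}\hat L)^{-1}$. Then $\operatorname{tr}W'\bar\Theta W=V(\bar\Theta)+o_p(1)\le C$, so $\|W\|_F^2\le C/\eta\le k/2$. Moreover,
$$(1-\eta)\operatorname{tr}W'\Theta W\le V(\bar\Theta)+o_p(1),\qquad|\operatorname{tr}\hat W_0'\Theta\hat W_0-\operatorname{tr}W_0'\bar\Theta W_0|\le C\eta+o_p(1).$$
So (B.4) is at most $h_\beta(\bar\Theta)+C\eta+o_p(1)$.

All remainders are uniform in $\Delta$. Therefore
$$u_k\le\mathcal V_\beta(M+\eta)+C\eta+o_p(1).\tag{B.5}$$
In particular, (3.2) is feasible w.p.a.1, since its feasible set does not depend on the covariance in the objective.

*Step 2: the pilot covariance.* By Lemma 2(b), we can enlarge $k$ so that the event $\|\hat R-\Omega\|_{\max}\le k\varepsilon/2$ eventually has probability at least $1-\eta$. On this event the diagonal entries of $\tilde\Omega_k-\Omega$ are at most $k\varepsilon$ in absolute value. Considering retained and deleted entries separately gives
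$$|(\tilde\Omega_k)_{ij}-\tau_{ij}|\le2k\min(|\tau_{ij}|,\varepsilon),\qquad i\ne j .$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence, by A5 and uniformly over $\mathcal D_k$,
$$|\langle A,\tilde\Omega_k-\Omega\rangle|\le(k+C)\|\tilde\Omega_k-\Omega\|+\frac kN\sum_{i\ne j}a_{ij}|(\tilde\Omega_k)_{ij}-\tau_{ij}|\to0 .$$

The $k$th candidate therefore has $\langle A,\Omega\rangle+\mu M\le u_k+o(1)$. By (B.2) and (B.5),
$$\hat v\le\mathcal V_\beta(M+\eta)+C\eta$$
with probability at least $1-\eta-o(1)$. Let $\eta\downarrow0$ and apply Lemma 5(c). ∎

### B.3. Proof of Proposition 1

Take $\lambda_i=1$. At $\Omega=I$, the identified set contains $I+MLL'$. So Theorem 2(i) gives $\hat v\ge1+M-o_p(1)$ there.

Let $v$ have independent, equiprobable entries $\pm\sqrt{2/N}$ on the first half of the series, and zeros on the second half. Put $\Omega_v=I+tvv'$ with $t=2MN/(N-2)$, so that $g_0(\Omega_v)=M$. The errors can be written as $E_0+\sqrt t\,\xi v'$, where $E_0$ and $\xi\in\mathbb R^T$ are standard Gaussian.

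Conditioning on $\|\xi\|^2\le2T$ changes the mixture law by $o(1)$ in total variation. Let tildes denote independent copies. The likelihood ratio of the conditioned mixture, relative to the law of $E_0$, has second moment
$$\mathbb E\exp\{t(\xi'\tilde\xi)(v'\tilde v)\}\le\mathbb E\exp\{t^2(\xi'\tilde\xi)^2/N\}\le(1+o(1))(1-4t^2T/N)^{-1/2}\to1 .$$
So the mixture is within $o(1)$ of the model $\Omega=I$ in total variation, and this remains true after adding $F\Lambda'$. Also $v'L=o_p(1)$. We can therefore choose a nonrandom sequence $v$ with $v'L\to0$ along which $\hat v\ge1+M-o_p(1)$.

Now let $\Omega_v+\Delta\in\mathcal I(M)$. By Lemma 3 and (A.1), $v'\Delta v=o(1)$. Apply $|\tau+x|\ge|\tau|+\operatorname{sign}(\tau)x$ within the first half. This gives
$$0\ge g_0(\Omega_v+\Delta)-g_0(\Omega_v)\ge\tfrac12v'\Delta v-o(1)+\frac2N\sum_{i\le N/2<j}|\Delta_{ij}|.$$
The last term is thus $o(1)$.

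The vector $\zeta=N^{-1/2}(1,\dots,1,-1,\dots,-1)'$ is orthogonal to $L$, so $\zeta'\Delta\zeta=0$. Hence
$$L'\Delta L=L'\Delta L-\zeta'\Delta\zeta=\frac4N\sum_{i\le N/2<j}\Delta_{ij}=o(1).$$
It follows that $V(\Omega_v+\Delta)\le L'(\Omega_v+\Delta)L=1+o(1)$. ∎

### B.4. Proof of Corollary 1

(i) We have $g_0(LL')\le C$ and $V(\Omega+tLL')=V(\Omega)+rt$. Taking $t=(M-g_0(\Omega))/C$ gives the inequality. The equivalence then follows from Lemma 5(c).

(ii) A matrix attaining $M^*$ has $h_1=0$, and $h_1\le0$ everywhere. Thus $\mathcal V_1(M)\to0$, using Lemma 5(c) when only $M\ge M^*-o(1)$ is assumed.

Apply Lemma 6 to the matrix (B.3) with $\beta=1$. Along the new sequence, (A.3) gives $d(\cdot)^2\le C\delta+o_p(1)$ for both $\hat F$ and $\hat F^{PC}$. Since $\bar F'\bar F/T\to I$ in probability, both projections lie within $C\sqrt{\delta/N}$ of $\Pi_{\bar F}$ w.p.a.1. Hence
$$\|\Pi_{\hat F}-\Pi_{\hat F^{PC}}\|\le C\sqrt{\delta/N}\qquad\text{w.p.a.1.}$$
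This event depends only on the data. By contiguity it also holds w.p.a.1 along the original sequence. There it implies $|\ell(\hat F)^{1/2}-\ell(\hat F^{PC})^{1/2}|\le C\sqrt\delta$. Let $\delta\downarrow0$.

(iii) Let $\Theta\in\mathcal I(M)$ and $D=P\Theta W_0$. By Lemma 3, $\|\Theta\|\le C$. Using $W=W_0-D/C$ in the definition of $V$ gives $h_1(\Theta)\le-\|D\|_F^2/C$.

The matrix $\Pi_L\Theta\Pi_L+P\Theta P$ is feasible in the definition of $M^*$, and lies within Frobenius distance $C\|D\|_F$ of $\Theta$. So $M^*\le M+C\|D\|_F$. It follows that $\mathcal V_1(M)\le-c(M^*-M)^2$. Now apply Theorems 1 and 2(ii). ∎

### B.5. Proof of Theorem 3

(i) It suffices to prove the claim along a further subsequence of any subsequence. So assume that $M-g_0(\Omega)\to s\ge0$. If $s=0$, Lemma 5(c) gives $\mathcal V_\beta(M)=h_\beta(\Omega)+o(1)$, and Lemma 6 with $\Theta=\Omega$ proves the claim.

Let $s>0$. Write the matrix (B.3) as $\Theta_\delta=\Omega+UB'+BU'$. It satisfies
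$$\Theta_\delta\succeq c\delta I,\qquad g_0(\Theta_\delta)\le M-\delta s+o(1),\qquad h_\beta(\Theta_\delta)\ge\mathcal V_\beta(M)-C\delta .$$

*Step 1: the perturbation can be taken flat.* Split $B=B^f+B^s$ as in Lemma 4(c), and put $\Theta^f=\Omega+U(B^f)'+B^fU'$. Since $B^s$ has $o(N)$ nonzero rows, Cauchy–Schwarz gives $g_0(\Theta_\delta-\Theta^f)\to0$. Also $U'B^s\to0$, so $U'(\Theta_\delta-\Theta^f)U\to0$.

Let $G=(P\Omega P+\Pi_L)^{-1}$. For $\Theta\in\Omega+\mathcal T$, the Schur complement of the block orthogonal to $L$ is
$$\Sigma(\Theta)=U'\Theta U-(P\Theta U)'G(P\Theta U).$$
A bounded sequence of such $\Theta$ is uniformly positive definite if and only if $\Sigma(\Theta)$ is. In that case
$$V(\Theta)=\operatorname{tr}\{(U'L)^{-1}\Sigma(\Theta)(L'U)^{-1}\}.$$

The matrices $P$, $\Omega$ and $P\Omega P+\Pi_L$ have bounded absolute row sums. By Lemma 4(a), $GP\Theta^fU=G(P\Omega U+PB^f)$ is flat. Moreover, $P\Theta_\delta U=P\Theta^fU+B^s+o(1)$. Lemma 4(b) now gives
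$$\Sigma(\Theta^f)=\Sigma(\Theta_\delta)+(B^s)'GB^s+o(1)\succeq\Sigma(\Theta_\delta)-o(1)I .$$
So $\Theta^f$ is uniformly positive definite, and $h_\beta(\Theta^f)\ge h_\beta(\Theta_\delta)-o(1)$.

*Step 2: the perturbation can avoid the restricted pairs.* Replace $B^f$ by a matrix $B^b$ with entries $O(N^{-1/2})$. Choose it so close to $B^f$ that uniform positive definiteness persists, $g_0$ stays below $M-\delta s/2$, and $h_\beta$ falls by at most $\delta$.

The entries of $\Delta=U(B^b)'+B^bU'$ are $O(1/N)$. Let $\Xi_{ij}=-\Delta_{ij}$ for $\{i,j\}\in\mathcal K$, and $\Xi_{ij}=0$ otherwise. Then
$$\|\Xi\|_F=O(\sqrt K/N)=O(T^{-1/2}).$$
The matrix $\Omega+\Delta+\Xi$ agrees with $\Omega$ on $\mathcal K$, so it obeys all the restrictions. For large $N$ it meets the conditions of Lemma 6. Hence $\hat v\ge\mathcal V_\beta(M)-C\delta-o_p(1)$, and $\delta$ is arbitrary.

(ii) Let $\nu_{ij}(x)$ be the distance from $x$ to the set allowed by $S_{ij}$. This function is 1-Lipschitz and vanishes at zero. Define
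$$\nu(\Delta)=\frac1N\sum_{i\ne j}\nu_{ij}(\Delta_{ij}),\qquad\nu_{\mathcal K}(\Delta)=\frac1{pN}\sum_{i\ne j:\ \{i,j\}\in\mathcal K}\nu_{ij}(\Delta_{ij}).$$

*Honesty.* The weights with index $\kappa$ define the measure $g_\kappa=g_0+\kappa\nu_{\mathcal K}$. Its parameter $\alpha$ is at most $1+\kappa\sqrt{2/p}$. If $\Omega$ obeys the restrictions, then $g_\kappa(\Omega)=g_0(\Omega)\le M$, so every candidate satisfies (3.3). The pooled family satisfies (B.1) with $p^{-1/2}$ in place of $\alpha$. Since $T=O(N)$ and $pT\to\infty$, we have $p^{-1}=o(\min\{N,T\})$, so the required tuning exists. Appendix B.1 proves honesty.

*Efficiency.* Under random placement, no restriction is discarded w.p.a.1. Let $\Upsilon$ be the symmetric matrix with independent random signs on $\mathcal K$ and zeros elsewhere. Symmetrization and the contraction inequality (Ledoux and Talagrand [1991, Lemma 6.3 and Theorem 4.12]) allow us to insert random signs and then remove the functions $\nu_{ij}$, at the cost of a constant factor. With (A.1), this gives
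$$\mathbb E\sup_{\Delta\in\mathcal T,\ \|\Delta\|_F\le C}|\nu_{\mathcal K}(\Delta)-\nu(\Delta)|\le\frac C{pN}\,\mathbb E\|\Upsilon U\|_F\le\frac C{\sqrt{pN}}\to0 .\tag{B.6}$$

Fix $\kappa$. For its weights, the last sum in A5 has expectation at most $(1+\kappa)\max_i\sum_j\min(|\tau_{ij}|,\varepsilon)\to0$. Passing to subsequences, we may condition on a sequence $\mathcal K$ along which this sum and the supremum in (B.6) both vanish. The proof of Theorem 2(ii) then gives
$$\hat v\le\max\{h_\beta(\Omega+\Delta):\ \Delta\in\mathcal T,\ \Omega+\Delta\succeq0,\ g_\kappa(\Omega+\Delta)\le M\}+o_p(1).\tag{B.7}$$

By Lemma 3, every $\Delta$ in (B.7) is bounded by a constant that does not depend on $\kappa$. By Lemma 5(a), $\kappa\nu_{\mathcal K}(\Delta)\le M+o(1)$. By (B.6), $\nu(\Delta)\le M/\kappa+o(1)$.

For every real $x$, we have $|x|\le w_{ij}S_{ij}x+C\nu_{ij}(x)$. Summing, and using (A.1) and (5.1),
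$$g_0(\Delta)\le N^{-1}\langle S\circ w,\Delta\rangle+C\nu(\Delta)\le CM/\kappa+o(1).$$
Given $\delta>0$, choose $\kappa$ so large that Lemma 5(b) applies. Then (B.7) yields $\hat v\le h_\beta(\Omega)+\delta+o_p(1)$, and $\delta$ is arbitrary. The bound on $\ell(\hat F)$ follows from honesty and Lemma 2(a). ∎
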